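\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large\bf THE ERROR FLOOR OF ZEROTH-ORDER METHODS UNDER THE PL CONDITION:\\
NUMBER OF EQUATIONS VERSUS NUMBER OF UNKNOWNS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract} -- We study minimization of a function with smoothness order $\beta\ge3$ under the Polyak--Lojasiewicz (PL) condition, from values corrupted by adversarial noise of level $\Delta$. The standard example is the squared residual of $p$ nonlinear equations in $d$ unknowns. We ask which of these two numbers governs the error floor. The best available bound, $(\sqrt d\Delta)^{2(\beta-1)/\beta}$, involves only $d$. For $2\le p\le\sqrt d$, a fixed condition number and polynomially many queries, we show that the optimal floor is, up to logarithms, $(\sqrt p\Delta)^{2(\beta-1)/\beta}$ for $\Delta\lesssim1/d$, then $d\Delta^2$ for $1/d\lesssim\Delta\lesssim1/\sqrt d$, and $\sqrt d\Delta$ beyond that. For fixed $p$, the floor thus jumps by a power of $d$ near $\Delta=1/d$. For $\beta=3$ we determine it for all $2\le p\le d$. The PL condition is imposed on a sublevel set; only the lower bound in the middle range relies on this relaxation.}

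\section{Introduction}

A gradient-free method whose oracle has a bounded deterministic error converges only to a neighborhood of the optimal value. The size of this neighborhood is called the error floor. Gasnikov, Lobanov and Stonyakin \cite{GLS} showed that higher smoothness lowers the floor under the PL condition. With
\[
\theta=(\beta-1)/\beta,
\]
their best estimate is $(d\Delta)^{2\theta}$. Loginov et al.\ \cite{Log} recently obtained $(\sqrt d\Delta)^{2\theta}$ for strongly convex functions and proved it optimal up to a logarithm. Their gradient approximation gives the same floor under the PL condition, and we regard this as the state of the art.

A strongly convex function has one minimizer, whereas a PL function may have a whole manifold of them. The experiments in \cite{GLS} minimize $\|g(x)\|^2$ with $g:\R^d\to\R^p$ and $p$ much smaller than $d$. An appendix there varies $d$ and $p$ separately and records the effect on the floor, although $p$ appears in none of the theorems. This suggests a question: \emph{is the error floor set by the number of unknowns or by the number of equations?}

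The answer depends on the noise level, and there are three regimes (Table~\ref{tab}). For small noise only the equations count. For large noise only the unknowns count. In between there is a new rate, $d\Delta^2$, which is the same for every $\beta\ge3$.

\begin{table}[h]
\centering\small
\caption{Error floor up to logarithms, in the units of Section~\ref{sec:obj}. The entries in the last two rows have the same order if $\beta=3$ or $p\le\sqrt d$. The middle lower bound requires $p\ge2$.}
\label{tab}
\begin{tabular}{lccc}\toprule
&$\Delta\lesssim 1/d$&$1/d\lesssim\Delta\lesssim1/\sqrt d$&$\Delta\gtrsim1/\sqrt d$\\\midrule
Kernel approximation \cite{GLS}&$(d\Delta)^{2\theta}$&$d\Delta$&$d\Delta$\\
Approximation of \cite{Log}&$(\sqrt d\Delta)^{2\theta}$&$(\sqrt d\Delta)^{2\theta}$&$\sqrt d\Delta$\\
This work, upper bound&$(\sqrt p\Delta)^{2\theta}$&$d\Delta^2+(\sqrt p\Delta)^{4/3}$&$\sqrt d\Delta$\\
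This work, lower bound&$(\sqrt p\Delta)^{2\theta}$&$d\Delta^2+(\sqrt p\Delta)^{2\theta}$&$\sqrt d\Delta$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item For $\Delta\lesssim1/d$, we give a method whose floor does not depend on $d$ (Theorem~\ref{t1}). It learns the normal space of the solution manifold and descends inside it.
\item For larger noise, some normal directions cannot be learned. Our main result shows that one can still beat the known floor (Theorem~\ref{t2}). The method centers a large ball on the manifold and restarts from a random point of that ball.
\item We prove lower bounds in all three regimes (Theorem~\ref{t3}). They show that the jump near $\Delta=1/d$ is unavoidable. They also show that without higher smoothness a single equation already costs the full factor $\sqrt d$.
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:set} fixes the setting. Section~\ref{sec:alg} treats small noise. Section~\ref{sec:ext} treats intermediate noise and gives the lower bounds. Section~\ref{sec:dis} discusses consequences and what remains open, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

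\section{Related Work}\label{sec:rel}

\paragraph{Polyak--Lojasiewicz condition.} The condition goes back to \cite{Pol}; see \cite{KNS} for its consequences and \cite{LZB} for its local version in overparameterized systems. Rebjock and Boumal \cite{RB} proved that the minimizers of a $C^2$ PL function form a manifold with nondegenerate normal Hessian. Our Lemma~\ref{geo} is a quantitative form of this fact. Inexact gradient descent under the PL condition is analyzed in \cite{AS,PKS}.

\paragraph{Higher-order gradient approximation.} Kernel approximations were developed in \cite{PT,BP,ACPT} and applied to adversarial noise under the PL condition in \cite{GLS}. We use the random-frame differences of \cite{Log}. The dimension factors in these works involve only the ambient dimension.

\paragraph{Admissible noise.} Lower bounds that hide a random direction come from \cite{SV,RL}; see \cite{PV,Log} for smooth convex classes. Jin et al.\ \cite{Jin} showed that the noise tolerance for finding second-order stationary points scales as $1/d$. Our first threshold has the same source, the cost of estimating a Hessian. The question here is what accuracy remains possible after that estimate fails.

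\paragraph{Low-dimensional structure.} Hessian-dependent rates under zero-mean noise are known for quadratics, including singular ones \cite{Yu}, and for strongly convex functions \cite{Hes}. The idea of estimating the Hessian first appears in \cite{Yu}. Effective dimension also reduces the number of exact queries \cite{Yue}, and \cite{FSV} learns the active subspace of a ridge function $\varphi(Ax)$. Our objectives need not be ridge functions, since the normal space may rotate along the manifold. We know of no earlier bound on the adversarial floor in terms of the codimension of the solution set.

\section{Setup}\label{sec:set}

We consider the problem $f^*=\min_{x\in\R^d}f(x)$ with a given starting point $x_0$.

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $P_V$ for the orthogonal projection onto $V$, and $\cS$ for the set of minimizers. Positive constants $c,C$ depend only on $\beta$ and on the condition number $\kappa$, and may change from line to line.

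\subsection{Assumptions on the objective function}\label{sec:obj}

\begin{assumption}[Higher smoothness]\label{a1}
Let $\beta\ge3$ and $l=\lceil\beta\rceil-1$. For all $x,y$,
\[
\|\nabla^2f(x)\|\le L_2,\qquad\|D^lf(x)-D^lf(y)\|\le L_\beta\|x-y\|^{\beta-l}.
\]
\end{assumption}

The second condition is equivalent to the Taylor-remainder condition of \cite{GLS} on $\R^d$, up to a factor depending on $\beta$. For the nontrivial direction, compare the Taylor polynomials at $x$ and $y$ on a ball of radius $\|x-y\|$.

\begin{assumption}[PL on a sublevel set]\label{a2}
Let $\varepsilon_*=\mu(\mu/L_\beta)^{2/(\beta-2)}$. Whenever $f(x)\le\max\{f(x_0),f^*+\varepsilon_*\}$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

\begin{assumption}[Number of equations]\label{a3}
At every minimizer, $\operatorname{rank}\nabla^2f\le p$, where $1\le p\le d$.
\end{assumption}

Assumption~\ref{a2} is weaker than the global PL condition. Some relaxation is needed even for the test problem of \cite{GLS}, which is periodic and therefore has maximizers. Assumption~\ref{a3} holds for $f=\|g\|^2$ when $g:\R^d\to\R^p$ is smooth and has a zero. Our methods see only noisy values of $f$, never the individual equations.

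From now on, lengths are measured in units of $(\mu/L_\beta)^{1/(\beta-2)}$ and values in units of $\varepsilon_*$. Then
\[
\mu=L_\beta=\varepsilon_*=1,\qquad L_2=\kappa\ge1.
\]

\subsection{Assumptions on the oracle}
As in \cite{GLS}, the oracle returns $\tilde f(x)=f(x)+\delta(x)$, where $\delta$ is an unknown Borel function with $|\delta|\le\Delta$. A method knows $\beta,\kappa,p,\Delta$ and a bound $F\ge f(x_0)-f^*$. We take $F\ge\max\{1,\sqrt d\Delta\}$.

\begin{definition}[Error floor]
$\mathcal E_T$ is the infimum of those $\varepsilon$ for which some randomized method with $T$ queries returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$, for every admissible $f$ and $\delta$.
\end{definition}

Let $t_i=i/l$, and choose weights with $\sum_{i=1}^la_it_i^k=\mathbf 1\{k=1\}$ for $k=1,\dots,l$. Let $V$ be a subspace of dimension $q$. Following \cite{Log}, define $\mathbf g_V(x)$ as the average, over $B$ independent uniformly random orthonormal bases $e_1,\dots,e_q$ of $V$, of
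\begin{equation}\label{frame}
\sum_{j=1}^q\sum_{i=1}^la_i\frac{\tilde f(x+\gamma t_ie_j)-\tilde f(x-\gamma t_ie_j)}{2\gamma}\,e_j,
\qquad\gamma=\max\{(\sqrt q\Delta)^{1/\beta},(\sqrt q\Delta)^{1/2}\}.
\end{equation}
With sufficiently large constants $C$, put
\[
\epsilon_q=C\min\{(\sqrt q\Delta)^\theta,(\sqrt q\Delta)^{1/2}\},\qquad N_0=\lceil C\ln(2+F/\Delta)\rceil,\qquad B=100N_0.
\]
The procedure $\mathrm{Descent}(x,V)$ repeats the step $x\leftarrow x-\mathbf g_V(x)/\kappa$. It returns the current point as soon as $\|\mathbf g_V(x)\|\le4\epsilon_q$, or after $N_0$ steps.

\begin{lemma}\label{des}
(i) For every $x$, $\|\mathbf g_V(x)-P_V\nabla f(x)\|\le\epsilon_q$ with probability at least $1-1/B$.

(ii) Let $D=f(x)-f^*\le F$ and $\nu\ge1/(16\kappa^2)$. Suppose $\|P_V\nabla f(z)\|^2\ge2\nu(f(z)-f^*)$ whenever $f(z)\le f(x)$ and $\|z-x\|\le10\sqrt{D/\nu}$. Then, with probability at least $0.99$, $\mathrm{Descent}(x,V)$ returns a point $z$ with $f(z)\le f(x)$ and $f(z)-f^*\le13\epsilon_q^2/\nu$.
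\end{lemma}

Taking $V=\R^d$ gives the second row of Table~\ref{tab}, and in particular the upper bound $C\sqrt d\Delta$ for large noise. This lemma is essentially known; see Appendix~\ref{app:des} for a proof.

\section{Zero-Order Subspace Descent}\label{sec:alg}

Near the solution manifold, the gradient is almost normal to it. The normal space has dimension at most $p$, so we try to find it and apply \eqref{frame} there. Throughout, $r$ and $c_0$ are small constants depending on $\beta$ and $\kappa$.

\begin{algo}[Subspace descent]\label{al1}\leavevmode
\begin{enumerate}
\item Compute $x_1=\mathrm{Descent}(x_0,\R^d)$.
\item Draw $\lceil Cd^4\rceil$ pairs $e,e'$ of independent uniform unit vectors. Let $\hat H$ be the symmetric part of the average of
\[
\frac{d^2}{4r^2}\sum_{s,s'=\pm1}ss'\,\tilde f(x_1+sre+s're')\;e\,e'^\top.
\]
\item Let $U$ be the span of the eigenvectors of the $p$ largest eigenvalues of $\hat H$.
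\item Return $\mathrm{Descent}(x_1,U)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\Delta\le c_0/d$. Algorithm~\ref{al1} makes at most $T_0=C\big(d^4+d\ln^2(2+F/\Delta)\big)$ queries, and with probability at least $2/3$ its output satisfies
\[
f(\hat x)-f^*\le C(\sqrt p\,\Delta)^{2\theta}.
\]
\end{theorem}

The floor improves on the previous one by the factor $(d/p)^\theta$. The number of unknowns affects the cost and the range of admissible $\Delta$, but not the final accuracy. The proof is in Appendix~\ref{app:t1}.

\section{Extended Analysis for Larger Noise}\label{sec:ext}

\subsection{Intermediate noise}

Once $\Delta$ exceeds $1/d$, the subspace $U$ may miss some normal directions and contain spurious ones. However, the noise in $\hat H$ has Frobenius norm $O(d\Delta)$, so only $O(d^2\Delta^2)$ directions can be missed.

We do not try to find them. Instead, we minimize the average of $f$ over a large ball, which places the ball correctly in every normal direction. A random point of the ball is then off by only about $1/\sqrt d$ in each direction. Descent in $U$ removes this error in the learned directions. The missed ones contribute $d^2\Delta^2\cdot d^{-1}=d\Delta^2$.

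To make this precise, set
\begin{equation}\label{par}
\sigma=\min\{(\Delta/p)^{1/3},\,r/\sqrt d\},\qquad h=\sigma\sqrt d,\qquad b=\Delta/\sigma,\qquad N=\lceil8\kappa^3\ln(1/b)\rceil.
\end{equation}

\begin{algo}[Subspace descent with a random restart]\label{al2}\leavevmode
\begin{enumerate}
\item Compute $x_1$ and $U$ by steps 1--3 of Algorithm~\ref{al1}.
\item Starting from $x_1$, make $N$ steps $x\leftarrow x-\bar{\mathbf g}(x)/\kappa$, and call the result $\bar x$. Here $\bar{\mathbf g}(x)$ is the average of
\[
\frac d{2h}\big(\tilde f(x+he)-\tilde f(x-he)\big)e
\]
over $\lceil CNd^3\rceil$ independent uniform unit vectors $e$.
\item Draw $y$ uniformly from the ball of radius $h$ around $\bar x$.
\item Starting from $y$, make $N$ steps $z\leftarrow z-\mathbf g_U(z)/\kappa$, and return the last point.
\end{enumerate}
\end{algo}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $c_0/d<\Delta\le c_0/\sqrt d$. Algorithm~\ref{al2} makes at most $T_0$ queries, and with probability at least $2/3$ its output satisfies
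\[
f(\hat x)-f^*\le C\Big(d\Delta^2+(\sqrt p\,\Delta)^{4/3}\Big)\ln^6(2d).
\]
\end{theorem}

The first term dominates, up to a constant, when $p\le d^{3/2}\Delta$, and throughout this regime when $p\le\sqrt d$. The floor is then $(\sqrt d\Delta)^2$ up to logarithms. The known bound $(\sqrt d\Delta)^{2\theta}$ reaches this exponent only in the limit $\beta\to\infty$, whereas a Lipschitz Hessian suffices here. The proof is in Appendix~\ref{app:t2}.

\subsection{Lower bounds}

\begin{theorem}\label{t3}
Let $\kappa\ge\kappa_0$, an absolute constant, and put $\tau=\ln(8T+8)$.
\begin{enumerate}
\item[(a)] If $\Delta\le1/\sqrt p$, then $\mathcal E_T\ge c\big(\Delta\sqrt{1+p/\tau}\big)^{2\theta}$.
\item[(b)] If $p\ge2$, $d\ge C\tau$ and $\Delta\ge C\tau/d$, then $\mathcal E_T\ge c\min\{d\Delta^2/\tau,\,1\}$.
\item[(c)] If $d\ge C\tau$ and $\Delta\ge C\sqrt{\tau/d}$, then $\mathcal E_T\ge c\Delta\sqrt{d/\tau}$, even for $p=1$.
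\end{enumerate}
The instances in (a) and (c) satisfy the PL condition on all of $\R^d$.
\end{theorem}

Part (a) is the strongly convex bound of \cite{Log} applied in $p$ variables; we include it for completeness. The instance in (b) is a system of two equations, describing a sphere and a hidden hyperplane. The instance in (c) is a single equation whose solutions lie in a hidden cone. The proof is in Appendix~\ref{app:t3}.

\begin{remark}
In (c), the condition on $\Delta$ serves only to bound $L_\beta$. If one assumes just a Lipschitz gradient, the bound $c\Delta\sqrt{d/\tau}$ holds for one equation at every noise level. So higher smoothness is necessary for replacing $d$ by $p$.
\end{remark}

\section{Discussion}\label{sec:dis}

Let $T\ge T_0$ be polynomial in $d$ and $\ln(2+F/\Delta)$. For $2\le p\le\sqrt d$, our results give, up to logarithms in both the values and the thresholds,
\[
\mathcal E_T\approx\begin{cases}
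(\sqrt p\Delta)^{2\theta},&\Delta\lesssim1/d,\\
d\Delta^2,&1/d\lesssim\Delta\lesssim1/\sqrt d,\\
\sqrt d\Delta,&\Delta\gtrsim1/\sqrt d.
\end{cases}
\]
For $\beta=3$ the same holds for all $2\le p\le d$, with $d\Delta^2+(\sqrt p\Delta)^{4/3}$ in the middle line.

For example, take two equations and $\beta=3$. As $\Delta$ grows from $c_0/d$ to $C\tau/d$, the optimal floor rises from $d^{-4/3}$ to about $d^{-1}$. The previous bound is about $d^{-2/3}$ on both sides.

Equivalently, for $2\le p\le\sqrt d$ the maximum admissible noise level has a plateau. Up to logarithms, it equals $\varepsilon^{1/(2\theta)}/\sqrt p$ for $\varepsilon\le(\sqrt p/d)^{2\theta}$, stays at $1/d$ until $\varepsilon=1/d$, and equals $\sqrt{\varepsilon/d}$ for $1/d\le\varepsilon\le1$.

Two questions about the middle regime remain open. First, our bounds do not match when $\beta>3$ and $p\gg d^{3/2}\Delta$. Second, we do not know whether Theorem~\ref{t3}(b) holds for $p=1$ or under the global PL condition. We have also not optimized the number of queries or the dependence on $\kappa$. The results are worst-case statements, and we do not claim that they explain the particular curves in \cite{GLS}.

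\section{Conclusions}\label{sec:con}

Under the PL condition and higher smoothness, the error floor depends on the number of equations as long as the noise is small enough to reveal the normal space. Beyond that level the number of unknowns enters abruptly. Even then, the freedom to move along the solution manifold allows an underdetermined system to be solved more accurately than the strongly convex theory suggests.

\appendix

\section{Auxiliary Facts and Results}

Constants are chosen in the following order. First we fix $r$, small enough for the inequalities below; the constants hidden in $O(r)$ and $O(r^2)$ do not depend on $r$. The constants $C$ may then depend on $r$. Last we fix $c_0\le r^2/16$. Only the batch sizes and the final bounds depend on $c_0$.

\subsection{Lipschitz Hessian}
The Hessian is $M$-Lipschitz with $M=M(\beta,\kappa)$. For $\beta=3$ this is Assumption~\ref{a1}. For $\beta>3$ and unit vectors $e,v$, the function $t\mapsto\ip{\nabla^2f(x+te)v}{v}$ is bounded by $\kappa$. On $[0,1]$ it is within $1$ of its Taylor polynomial of degree $l-2$. Markov's polynomial inequality therefore bounds its derivative at $0$ by $2l^2(\kappa+1)$.

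\subsection{Error bound}
On the sublevel set of Assumption~\ref{a2},
\begin{equation}\label{eb}
\operatorname{dist}(x,\cS)\le\sqrt{2(f(x)-f^*)}\le\|\nabla f(x)\|.
\end{equation}
Indeed, the gradient flow stays in this set, and $\sqrt{2(f-f^*)}$ decreases along it at least as fast as arc length increases \cite{KNS}.

\subsection{Smoothing}
Let $e,e'$ be independent and uniform on the unit sphere, and let $w$ be uniform in the unit ball. For $\varphi\in C^1$ we have \cite{FKM}
\begin{equation}\label{stokes}
\tfrac dh\,\E[\varphi(x+he)e]=\E\nabla\varphi(x+hw).
\end{equation}
The families $\{\sqrt d\,e_i\}$ and $\{d\,e_ie'_j\}$ are each orthonormal in $L^2$. So Bessel's inequality gives, for every random variable with $|\zeta|\le\Delta$,
\begin{equation}\label{bes}
\|\E[\zeta e]\|\le\Delta/\sqrt d,\qquad\|\E[\zeta ee'^\top]\|_F\le\Delta/d.
\end{equation}

\subsection{Concentration}
Let $y$ be uniform in a ball, or on a sphere, of radius $h$ in $\R^d$, and let $\sigma=h/\sqrt d$. If $\varphi$ is $L$-Lipschitz, then \cite[Chapter~5]{Ver}
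\begin{equation}\label{conc}
\Pr\big(|\varphi(y)-\E\varphi(y)|>tL\sigma\big)\le2e^{-ct^2}.
\end{equation}
Let $\Phi$ be an $L$-Lipschitz vector-valued map and $A$ a fixed matrix. Applying \eqref{conc} to each coordinate of $A\Phi$ gives
\begin{equation}\label{var}
\E\|A(\Phi(y)-\E\Phi(y))\|^2\le CL^2\sigma^2\|A\|_F^2.
\end{equation}

\subsection{Geometry near a minimizer}
Fix $x^*\in\cS$. Let $H=\nabla^2f(x^*)$, let $\cN$ be its range, and let $\cB$ be the ball of radius $4r$ around $x^*$.

\begin{lemma}\label{geo}
The nonzero eigenvalues of the Hessian at any minimizer are at least $1$. There is a $C^1$ map $R:\cB\to\cN$ with $R(x^*)=0$ and $\|DR-P_\cN\|=O(r)$ such that, for $x\in\cB$:
\begin{enumerate}
\item[(i)] $\pi(x):=x-R(x)$ is a minimizer, and $\operatorname{rank}\nabla^2f(\pi(x))=\dim\cN$;
\item[(ii)] $\nabla f(x)=\bar H(x)R(x)$, where $\bar H$ is symmetric, $2M$-Lipschitz, and $\|\bar H-H\|=O(r)$;
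\item[(iii)] $\|P_{\cN^\perp}\nabla f(x)\|=O(r)\|\nabla f(x)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move a distance $t$ from a minimizer along an eigenvector with eigenvalue $\lambda>0$. The PL inequality gives $\lambda^2t^2\ge\lambda t^2+o(t^2)$, so $\lambda\ge1$.

Within distance $20r$ of $x^*$ we have $f\le f^*+1$ and $\|\nabla^2f-H\|\le20Mr\le1/2$. Fix $t\in\cN^\perp$ with $\|t\|\le4r$. The function $n\mapsto f(x^*+n+t)$ is $1/2$-strongly convex on $\{n\in\cN:\|n\|\le4r\}$, and its gradient at $0$ is $O(r^2)$. Its minimizer $n(t)$ therefore has norm $O(r^2)$ and is interior. By the implicit function theorem, $n$ is $C^1$ with $\|Dn\|=O(r)$.

Put $z=x^*+n(t)+t$, and let $s$ be a point of $\cS$ nearest to $z$. Then $\|s-x^*\|\le12r$. Since $\nabla f(z)\in\cN^\perp$ and $P_{\cN^\perp}H=0$,
\[
\|\nabla f(z)\|=\|P_{\cN^\perp}(\nabla f(z)-\nabla f(s))\|\le\tfrac12\|z-s\|.
\]
Together with \eqref{eb}, this forces $z=s$.

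Define $R(x)=P_\cN(x-x^*)-n(P_{\cN^\perp}(x-x^*))$. Then $\pi(x)\in\cS$, and both $R$ and $\pi$ are $2$-Lipschitz. The Hessians at $\pi(x)$ and $x^*$ differ by at most $1/2$ and have no eigenvalues in $(0,1)$, so their ranks agree. For (ii), take $\bar H(x)=\int_0^1\nabla^2f(\pi(x)+uR(x))\,du$. Finally, (iii) follows from (ii), because $HR\in\cN$ and $\|HR\|\ge\|R\|$.
\end{proof}

\section{Proof of Lemma~\ref{des}}\label{app:des}

\subsection{Gradient approximation}
The truncation error of \eqref{frame} in direction $e$ is
\[
\psi(e)=\sum_ia_i\frac{f(x+\gamma t_ie)-f(x-\gamma t_ie)}{2\gamma}-\ip{\nabla f(x)}{e}.
\]
This function is odd, and
\[
\nabla\psi(e)=\tfrac12\sum_ia_it_i\big(\nabla f(x+\gamma t_ie)+\nabla f(x-\gamma t_ie)\big)-\nabla f(x).
\]
Expand $\nabla f$ to order $l-1$, or to order $0$, and use the choice of weights. This shows that $\psi$ is $C\min\{\gamma^{\beta-1},\gamma\}$-Lipschitz on the unit ball. By \eqref{conc} on the unit sphere of $V$, we get $\E\psi(e_j)^2\le C\min\{\gamma^{\beta-1},\gamma\}^2/q$.

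The noise adds at most $C\Delta/\gamma$ to each of the $q$ coefficients. So the mean squared error for one basis is at most
\[
C\min\{\gamma^{\beta-1},\gamma\}^2+Cq\Delta^2/\gamma^2\le\epsilon_q^2/4.
\]
The average over $B$ bases has bias at most $\epsilon_q/2$ and variance at most $\epsilon_q^2/(4B)$. Chebyshev's inequality gives (i).

\subsection{Convergence rate}
With probability at least $0.99$, all estimates used are $\epsilon_q$-accurate. Consider a step from $z$ to $z^+$ with estimate $\mathbf g$, so that $\|\mathbf g\|>4\epsilon_q$. Let $D$ and $D^+$ now denote the gaps $f-f^*$ at these points. Then $\ip{\nabla f(z)}{\mathbf g}\ge\frac34\|\mathbf g\|^2$ and $\|\mathbf g\|\ge\frac45\sqrt{2\nu D}$. Hence
\[
D^+\le D-\frac{\|\mathbf g\|^2}{4\kappa}\le\Big(1-\frac{8\nu}{25\kappa}\Big)D,
\qquad
\|z^+-z\|\le\frac{4(D-D^+)}{\|\mathbf g\|}\le\frac{10(\sqrt D-\sqrt{D^+})}{\sqrt{2\nu}}.
\]
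By induction, the iterates stay in the region where the hypothesis holds. A step requires $D\ge4\epsilon_q^2/\kappa$, so the stopping test succeeds before $N_0$ steps. At that point $\|P_V\nabla f\|\le5\epsilon_q$, which gives (ii). \qed

\section{Proof of Theorem~\ref{t1}}\label{app:t1}

The first two subsections assume only $\Delta\le c_0/\sqrt d$ and are also used for Theorem~\ref{t2}.

\subsection{Localization}
By Lemma~\ref{des} with $\nu=1$, with probability at least $0.99$ we have $f(x_1)-f^*\le Cc_0^{2\theta}$. By \eqref{eb}, for small $c_0$ there is a minimizer $x^*$ with $\|x_1-x^*\|\le r^2$. We use Lemma~\ref{geo} at this minimizer.

\subsection{The learned subspace}
\begin{lemma}\label{sub}
With probability at least $0.99$, there are an integer $0\le j\le(16d\Delta/r^2)^2$ and a subspace of $\cN$ of codimension at most $2j$ on which $\|P_Un\|\ge\|n\|/(2\kappa)$. If $\Delta\le c_0/d$, then $j=0$.
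\end{lemma}

\begin{proof}
Applying \eqref{stokes} twice shows that the noiseless part of a sample in step 2 has mean $\E\nabla^2f(x_1+rw+rw')=H+O(r)$. Here $w,w'$ are independent and uniform in the unit ball. By \eqref{bes}, the mean of the noise part has Frobenius norm at most $d\Delta/r^2$. Each sample has Frobenius norm at most $d^2(\kappa+\Delta/r^2)$. So by Chebyshev's inequality, the average is within $r$ of its mean with probability at least $0.99$. On this event,
\[
\hat H=H+E_1+E_2,\qquad\|E_1\|\le1/16,\qquad\|E_2\|_F\le d\Delta/r^2,
\]
with $E_1,E_2$ symmetric.

Let $j$ be the number of eigenvalues of $E_2$ that exceed $1/16$ in absolute value. It satisfies the stated bounds. Separating these eigenvalues gives $\hat H=H+E+E_3$ with $\|E\|\le1/8$ and $\operatorname{rank}E_3=j$.

Let $U'\supseteq U$ be spanned by the top $\min\{p+j,d\}$ eigenvectors of $\hat H$. Since $H+E_3$ has rank at most $p+j$, Weyl's inequality shows that the other eigenvalues of $\hat H$ are at most $1/8$.

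Take a unit vector $n\in\cN$ orthogonal to the range of $E_3$ and to $U'\cap U^\perp$. These are at most $2j$ linear conditions. Then $\hat Hn=(H+E)n$ and $P_{U'}n=P_Un$, so
\[
\tfrac78\le\ip{\hat Hn}{n}\le\ip{\hat Hn}{P_Un}+\tfrac18\le(\kappa+\tfrac18)\|P_Un\|+\tfrac18.
\]
Hence $\|P_Un\|\ge1/(2\kappa)$.
\end{proof}

\subsection{Convergence rate}
Let $\Delta\le c_0/d$, so that $j=0$. By Lemma~\ref{sub} and Lemma~\ref{geo}(iii), $\|P_U\nabla f\|\ge\|\nabla f\|/(4\kappa)$ on $\cB$. For small $c_0$, the hypothesis of Lemma~\ref{des}(ii) therefore holds at $x_1$ with $V=U$ and $\nu=1/(16\kappa^2)$. The output has gap at most $C\epsilon_p^2\le C(\sqrt p\Delta)^{2\theta}$.

The total failure probability is at most $0.03$. Each call of Descent uses at most $CdN_0^2$ queries, and step 2 uses $Cd^4$. \qed

\section{Proof of Theorem~\ref{t2}}\label{app:t2}

We work on the events of Appendix~\ref{app:t1} that give $x^*$ and $U$. From \eqref{par}, $b=\max\{(\sqrt p\Delta)^{2/3},\sqrt d\Delta/r\}$, and
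\begin{equation}\label{rel}
h\le r,\qquad p\sigma^2\le b,\qquad j\sigma^2\le256b^2,\qquad\epsilon_p\le Cb.
\end{equation}
Taking $c_0$ small makes $b$, and hence $N^2\sqrt b$, as small as we wish. Also $b\ge c_0/\sqrt d$, so $N\le C\ln(2d)$. We may assume $N\le N_0$.

\subsection{Centering the ball}
For $\|x-x^*\|\le r$, let $y$ be uniform in the ball of radius $h$ around $x$, and define the mean residual $m(x)=\E R(y)\in\cN$. We show that step 2 ends with
\begin{equation}\label{cen}
\|\bar x-x^*\|\le r,\qquad\|m(\bar x)\|\le Cb.
\end{equation}

By \eqref{stokes} and \eqref{bes}, the mean of $\bar{\mathbf g}(x)$ is within $\sqrt d\Delta/h=b$ of $\E\nabla f(y)$. Each sample has norm at most $Cd$, and $b^2\ge c_0^2/d$. So, with probability at least $0.99$, all $N$ batch averages are within $b$ of their means.

By Lemma~\ref{geo}(ii),
\[
\E\nabla f(y)=(\E\bar H)\,m+\E\big[(\bar H-\E\bar H)(R-m)\big].
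\]
The last term is small because $R-m$ lies in $\cN$, which has dimension at most $p$. For a unit vector $v$, the Cauchy--Schwarz inequality and \eqref{var} with $A=P_\cN$ give
\[
\big|\E\ip{P_\cN(\bar H-\E\bar H)v}{R-m}\big|\le Cp\sigma^2\le Cb.
\]
Therefore $\|\bar{\mathbf g}(x)-Hm(x)\|\le O(r)\|m(x)\|+Cb$.

We also have $Dm=P_\cN+O(r)$, and the eigenvalues of $H$ on $\cN$ lie in $[1,\kappa]$. Thus one step from $x$ to $x^+$ satisfies
\[
\|x^+-x\|\le2\|m(x)\|+Cb,\qquad
\|m(x^+)\|\le\Big(1-\frac1{2\kappa}\Big)\|m(x)\|+Cb,
\]
where the second bound requires $\|x^+-x^*\|\le r$.

Since $R(y)=P_\cN(y-x^*)+O(r^2)$ and $\E y=x$, we have $m(x_1)=O(r^2)$. By induction, the total path length is at most $O(r^2)+CNb\le r/2$, so all iterates stay within $r$ of $x^*$. As $(1-\frac1{2\kappa})^N\le b$, we obtain \eqref{cen}.

\subsection{Freezing the Hessian}
Condition on everything before step 3, and let $y$ be the point drawn there. Let $X=U+\cN$, which has dimension at most $2p$, and put
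\[
\Theta(y)=P_X\nabla^2f(\pi(y))P_X.
\]
The Hessian may vary by order $h$ over the ball, but its compression to $X$ concentrates much more tightly.

For each unit $v\in X$, the function $\ip{\Theta(y)v}{v}$ is $2M$-Lipschitz. Apply \eqref{conc} with $t=C\sqrt p$ on a $1/4$-net of the unit sphere of $X$, which has at most $9^{2p}$ points. This gives $\|\Theta(y)-\E\Theta\|\le C\sqrt p\,\sigma$ with probability at least $0.99$.

Fix one point $y_0$ satisfying this inequality, and put $H_0=\Theta(y_0)$. This matrix does not depend on $y$. It satisfies $0\preceq H_0\preceq\kappa I$, $\operatorname{rank}H_0\le\dim\cN$ and $\|H_0-H\|=O(r)$.

We now use \eqref{rel}, \eqref{cen}, and \eqref{var} with $A=P_\cN$. With probability at least $0.98$,
\begin{equation}\label{good}
\|\Theta(y)-H_0\|\le C\sqrt b,\qquad\|R(y)\|\le C_1\sqrt b.
\end{equation}

\subsection{The linearized iteration}
Define
\[
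Q=I-P_UH_0/\kappa,\qquad\Sigma=H_0^{1/2}P_UH_0^{1/2},\qquad A=H_0Q^N.
\]
Then $A=H_0^{1/2}(I-\Sigma/\kappa)^NH_0^{1/2}$, and in particular $\|A\|\le\kappa$. We next bound $\|A\|_F$.

By Lemma~\ref{sub}, $P_\cN P_UP_\cN$ has at least $\dim\cN-2j$ eigenvalues that are at least $1/(4\kappa^2)$. So does $P_UP_\cN P_U$, and so does $P_UHP_U\succeq P_UP_\cN P_U$. As $\|H_0-H\|=O(r)$, the matrix $P_UH_0P_U$ has at least that many eigenvalues that are at least $1/(8\kappa^2)$. Its nonzero eigenvalues are those of $\Sigma$.

The range of $H_0$ is invariant under $\Sigma$ and has dimension at most $\dim\cN$. On this range, therefore, at most $2j$ eigenvalues of $\Sigma$ lie below $1/(8\kappa^2)$. By the choice of $N$,
\[
\|A\|_F^2\le\kappa^2(2j+pb^2).
\]
By \eqref{rel}, $\sigma^2\|A\|_F^2\le Cb^2$. Hence \eqref{var}, \eqref{cen} and Markov's inequality give, with probability at least $0.99$,
\begin{equation}\label{AR}
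\|AR(y)\|\le Cb.
\end{equation}

\subsection{Convergence rate}
Let $z_0=y,z_1,\dots,z_N$ be the iterates of step 4. With probability at least $0.99$, all their gradient estimates are $\epsilon_p$-accurate. Put $\xi_k=z_k-\pi(y)$. Then $\xi_0=R(y)$, and every $\xi_k$ lies in $X$.

Taylor's formula at the minimizer $\pi(y)$, together with \eqref{good}, gives
\begin{equation}\label{tay}
\|P_X\nabla f(z_k)-H_0\xi_k\|\le C\big(\sqrt b\,\|\xi_k\|+\|\xi_k\|^2\big).
\end{equation}
Consequently,
\[
\xi_{k+1}=Q\xi_k+u_k,\qquad u_k\in U,\qquad\|u_k\|\le C\big(b+\sqrt b\,\|\xi_k\|+\|\xi_k\|^2\big).
\]
The matrix $Q$ maps $U$ into itself and has norm at most $1$ there. Moreover, $(Q-I)\xi_0$ lies in $U$ and has norm at most $\|\xi_0\|$. Writing $Q^k=I+\sum_{i<k}Q^i(Q-I)$, we get
\[
\|Q^k\xi_0\|\le(k+1)\|\xi_0\|,\qquad\|\xi_k-Q^k\xi_0\|\le\sum_{i<k}\|u_i\|.
\]

We claim that $\|\xi_k\|\le(2C_1+1)N\sqrt b$ for $k\le N$. If this holds for all earlier indices, then $\|u_i\|\le CN^2b$ for $i<k$. So
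\[
\|\xi_k\|\le2C_1N\sqrt b+CN^3b,
\]
and the claim follows because $N^2\sqrt b$ is small. In particular, $z_N\in\cB$.

Now \eqref{AR} and \eqref{tay} yield
\[
\|P_X\nabla f(z_N)\|\le\|AR(y)\|+\kappa\sum_{i<N}\|u_i\|+CN^2b\le CN^3b.
\]
Since $\cN\subseteq X$, Lemma~\ref{geo}(iii) gives $\|\nabla f(z_N)\|\le2\|P_X\nabla f(z_N)\|$. The PL inequality then gives
\[
f(z_N)-f^*\le CN^6b^2\le C\big(d\Delta^2+(\sqrt p\Delta)^{4/3}\big)\ln^6(2d).
\]
The total failure probability is at most $0.07$. Step 2 uses at most $CN^2d^3\le Cd^4$ queries, and step 4 at most $CdN_0^2$. \qed

\section{Proof of Theorem~\ref{t3}}\label{app:t3}

\subsection{Hiding a direction}
We use the argument of \cite{SV,RL}. Let $v$ be uniform on the unit sphere of an $n$-dimensional subspace $W$. Put
\[
\vartheta=\sqrt{2\tau/n},\qquad\Omega_v=\{x:|\ip vx|\le\vartheta\|P_Wx\|\}.
\]
By the spherical cap bound \cite[Lemma~2.2]{Ball}, a fixed point lies outside $\Omega_v$ with probability at most $2e^{-n\vartheta^2/2}=1/(4T+4)$.

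Suppose that admissible functions $f_v$ and a single reference function $f_0$ satisfy
\begin{equation}\label{hide}
|f_v-f_0|\le\Delta\quad\text{and}\quad f_v-f_v^*\ge\varepsilon\qquad\text{on }\Omega_v.
\end{equation}
Let the oracle return $f_0$ on $\Omega_v$ and $f_v$ elsewhere. Run any method against $f_0$. Its queries and output are independent of $v$, so they all lie in $\Omega_v$ with probability at least $3/4$. In that case the run against the true oracle is identical. Thus \eqref{hide} implies $\mathcal E_T\ge\varepsilon$.

Our instances are built from smooth functions of a norm and one linear form. Bounds on their derivatives do not depend on the dimension. Indeed, a $k$-th derivative along $k$ given directions involves only a subspace of dimension at most $k+2$. A translation makes the starting point equal to the prescribed $x_0$.

Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

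\subsection{Part (a)}
Let $W=\R^p\times\{0\}$, $x'=P_Wx$ and $x_0=0$. Suppose first that $p\ge8\tau$, so that $\vartheta\le1/2$. Put $\gamma=(\Delta/\vartheta)^{1/\beta}\le1$ and
\[
f_v(x)=\|x'\|^2-c_1\gamma^{\beta-1}\ip vx\,\chi(\|x'\|/\gamma),\qquad f_0(x)=\|x'\|^2.
\]
For small $c_1=c_1(\beta)$, we have $L_\beta\le1$, and the Hessian in $x'$ lies between $I$ and $3I$. So $f_v$ is globally PL with rank $p$. It is minimized at $x'=\frac12c_1\gamma^{\beta-1}v$, and its initial gap is at most $1$.

On $\Omega_v$ we have $|f_v-f_0|\le\gamma^\beta\vartheta=\Delta$. There, $x'$ is also at distance at least $\frac14c_1\gamma^{\beta-1}$ from the minimizer. Hence \eqref{hide} holds with $\varepsilon=c\gamma^{2\beta-2}=c(\Delta/\vartheta)^{2\theta}$.

If $p<8\tau$, take $\gamma=\Delta^{1/\beta}$ and only two directions $\pm v$. Both functions are within $\Delta$ of $f_0$ everywhere, and their sets of $c\Delta^{2\theta}$-minimizers are disjoint. On one of them, any method succeeds with probability at most $1/2$.

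\subsection{Part (b)}
Fix a smooth function $\zeta$ that equals $(s-1)^2$ for $s\ge\frac12$, is at least $\frac14$ on $[0,\frac12]$, and is constant near $0$. Let $\lambda=\lambda(\beta)\ge10$ be a large constant. Take $x_0$ of norm $\lambda$ and $W=x_0^\perp$. For $0<a\le1$, define
\begin{align*}
f_v(x)&=\lambda^2\zeta(\|x\|/\lambda)+\chi\big(\|x\|/(4\lambda)\big)\,(\ip vx-a)^2,\\
f_0(x)&=\lambda^2\zeta(\|x\|/\lambda)+\chi\big(\|x\|/(4\lambda)\big)\,a^2.
\end{align*}
We can write $f_v(x)=\lambda^2\Phi(x/\lambda)$, where each derivative of $\Phi$ of order at least two is bounded by a constant depending only on its order. Thus $L_2\le\kappa_0$ and $L_\beta\le C\lambda^{2-\beta}\le1$. Also $f_v^*=0$ and $f_v(x_0)=a^2\le1$.

On $\{f_v\le1\}$, the function is the squared residual of two equations:
\[
f_v=g_1^2+g_2^2,\qquad g_1=\|x\|-\lambda,\qquad g_2=\ip vx-a.
\]
On this set, $\nabla g_1$ and $\nabla g_2$ are unit vectors whose inner product is at most $2/(\lambda-1)\le1/2$ in absolute value. Hence $\|\nabla f_v\|^2\ge2f_v$, and Assumptions~\ref{a2} and~\ref{a3} hold.

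Put $u=4\lambda\vartheta$ and $a=\min\{1,\Delta/(3u)\}$. The hypotheses of (b) ensure $u\le1/2$ and $\Delta\ge6u^2$, so $a\ge2u$. At points of $\Omega_v$ with $\|x\|\le4\lambda$ we have $|\ip vx|\le u$, and beyond this radius $f_v=f_0$. Therefore, on $\Omega_v$,
\[
|f_v-f_0|\le u^2+2au\le\Delta,\qquad f_v\ge\min\{1,(a-u)^2\}\ge a^2/4.
\]
This is \eqref{hide} with $\varepsilon=a^2/4\ge c\min\{1,d\Delta^2/\tau\}$.

\subsection{Part (c)}
Let $W=\R^d$ and $x_0=0$, and assume $d\ge128\tau$, so that $\vartheta\le1/8$. Fix a smooth concave function $\phi$ with $\phi=1$ on $(-\infty,\frac14]$ and $\phi'=-4$ on $[\frac12,\infty)$. Then $\phi(z)=\alpha-4z$ for $z\ge\frac12$, with some $\alpha\in[2,3]$. Put
\[
q=\sqrt{1+\|x\|^2},\qquad z=\frac{1+\ip vx}{q},\qquad G_v(x)=q\,\phi(z).
\]
The gradient is
\[
\nabla G_v=(\phi-z\phi')\,\frac xq+\phi'v.
\]

We claim that $\|\nabla G_v\|\ge1/4$ everywhere. If $z\ge\frac12$, then $\|\nabla G_v\|\ge4-\alpha\ge1$. Now let $z<\frac12$. Then $1+2\ip vx<\|x\|$, which gives $\|x\|>\frac13$ and $\ip vx\le\|x\|/2$. Concavity gives $\phi-z\phi'\ge1$ and $\phi'\le0$. So $\|\nabla G_v\|$ is at least the distance from $x/q$ to the ray $\R_+v$. This distance is at least $\frac{\sqrt3}2\cdot\frac1{\sqrt{10}}>\frac14$, which proves the claim.

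Let $\Phi_v=8(G_v+40)^2$. Since $\phi(1)<0$, the function $G_v$ tends to $-\infty$ along $v$, while $G_v(0)+40>0$. Hence $\min\Phi_v=0$. The claim gives $\|\nabla\Phi_v\|^2\ge2\Phi_v$ on all of $\R^d$, and the Hessian has rank one at the minimizers.

The function $G_v$ is the restriction, to the points $(1,x)$, of a smooth $1$-homogeneous function on $\R^{d+1}\setminus\{0\}$. So $\|D^kG_v\|\le C_kq^{1-k}$, and all derivatives of $\Phi_v$ of order $k\ge2$ are bounded by constants depending only on $k$.

Let $G_0=q\,\phi(1/q)$ and $\Phi_0=8(G_0+40)^2$, and take $x\in\Omega_v$. If $\|x\|\ge8$, then $z\le\frac14$ and $G_v=G_0=q$. If $\|x\|\le8$, then $|G_v|,|G_0|\le30$ and $|G_v-G_0|\le4|\ip vx|\le32\vartheta$. So on $\Omega_v$ we have $\Phi_v\ge800$ and $|\Phi_v-\Phi_0|\le C\vartheta$.

Finally, set $f_v(x)=\lambda^2\Phi_v(x/\lambda)$ and $f_0(x)=\lambda^2\Phi_0(x/\lambda)$, where $\lambda^2=c\Delta/\vartheta$ with $c$ small. This scaling preserves the PL constant and $L_2$. The initial gap is at most $C\lambda^2\le\sqrt d\Delta\le F$. The hypothesis on $\Delta$ gives $L_\beta\le C\lambda^{2-\beta}\le1$. Thus \eqref{hide} holds with $\varepsilon=800\lambda^2\ge c\Delta\sqrt{d/\tau}$. \qed

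\end{document}
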